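# Quasipolyhedral Convex Functions on Fréchet Spaces and Their Duals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function is quasipolyhedral if its epigraph meets every polytope in a polytope. On $\mathbb R^n$, Fajardo characterized these functions by linear representations with finitely many active inequalities on each polytope of the domain, under a polyhedrality hypothesis at boundary points. We consider a proper lower semicontinuous convex function on a Fréchet space, or on the weak\* dual of a Fréchet space, and prove that three properties are equivalent:

- it is quasipolyhedral;
- it has a locally polyhedral representation by continuous inequalities;
- it is piecewise affine on the segments of its domain, and the cones of feasible directions of the domain are linearly closed.

No interiority, boundedness or separability is assumed. On a Fréchet space, the domain of such a function has closed affine hull and non-empty relative interior, and the facets of the epigraph give the smallest locally polyhedral representation. We determine when its active sets are finite. An example shows that locally polyhedral representations may fail to exist in an incomplete normed space and in a complete non-metrizable space.

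*Keywords:* Infinite inequality systems, quasipolyhedral convex sets, facets, Fréchet spaces, subdifferential, conjugate function

## 1. Introduction

Let $X$ be a locally convex space, and consider the problem

$$(\mathrm P)\qquad \min g(x)\quad\text{s.t. }\langle a_t,x\rangle\le b_t,\ t\in T,$$

where $g$ is convex, $T$ is arbitrary and each $a_t$ is a continuous linear functional. The constraints amount to $f(x)\le0$, where $f(x):=\sup_t(\langle a_t,x\rangle-b_t)$. A system of continuous linear inequalities whose solution set is $\operatorname{epi}f$ is a *representation* of $f$. To work with active constraints, one wants the inequalities active at each point to determine the feasible directions there exactly. Such systems are called *locally polyhedral* (LOP).

In $\mathbb R^n$, the solution sets of LOP systems are the quasipolyhedral sets [1, 11], which Klee [13] called boundedly polyhedral. Finite-valued functions with quasipolyhedral epigraph were studied in [6]. For a proper lower semicontinuous (lsc) convex function $f$ on $\mathbb R^n$, Fajardo proved the following [5, Theorems 3.3 and 3.4].

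**(A)** If $f$ is quasipolyhedral, it has a LOP representation such that, on each non-empty polytope of $\operatorname{dom}f$, finitely many inequalities are active, and these include an affine minorant.

**(B)** Suppose that in some representation the set of minorants active on each non-empty polytope of $\operatorname{dom}f$ is non-empty and finite. Suppose also that, at each of its relative boundary points, $\operatorname{dom}f$ has the same feasible directions as some polytope inside it. Then $f$ is quasipolyhedral.

The proof of (A) exhausts the epigraph by polytopes, which is in general impossible in infinite dimensions. There, moreover, a closed convex set may have no relative interior point, and an lsc convex function may lack subgradients.

The closest infinite-dimensional results concern Klee's polytopes [14], the bounded closed convex sets whose finite-dimensional sections are polytopes. Fonf [7] proved that, if the unit ball of a Banach space is such a set, then its boundary is covered by facets; see also [19]. He also obtained a closed affine hull and a relative interior point for polytopes in separable Banach spaces; see [8, Section 6] and [10]. The covering theorem can fail in incomplete normed spaces [3]. Functions given by finitely many inequalities on a closed affine subspace are treated in [16].

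Our main result, Theorem 3.2, characterizes the proper lsc quasipolyhedral functions on every Fréchet space and on every weak\* dual of a Fréchet space. It provides a LOP representation which reduces to a finite system on each polytope. In the converse direction it replaces the polytopes of (B) by segments, and the boundary hypothesis by linear closedness of the cones of feasible directions. The geometric basis is Theorem 2.6, which obtains Fonf's conclusions in Fréchet spaces without boundedness, separability, a norm or a given interior point.

The weaker hypotheses improve (B) already in $\mathbb R^n$. That part rests on a criterion of Klee [13]. Tests along lines were given by Kedlaya and Tynan [12] for functions with integer slopes.

Section 2 deals with sets. Section 3 contains the characterizations of functions, identifies the Fréchet spaces in which the finiteness assertion of (A) survives, and examines the sharpness of the hypotheses. Section 4 treats subdifferentials and conjugates.

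All spaces are real, Hausdorff and locally convex, and $X^*$ is the topological dual of $X$. A *polytope* is the convex hull of a finite, possibly empty, set. A set is *quasipolyhedral* if it meets every polytope in a polytope, and a function is quasipolyhedral if its epigraph is. Singletons count as segments. A set is *linearly closed* if it meets every line in a closed set. For a convex set $F$ and $z\in F$, we write $\operatorname{rint}F$ for the interior of $F$ relative to $\operatorname{aff}F$, and

$$D_F(z):=\{v\mid z+\lambda v\in F\text{ for some }\lambda>0\},\qquad L_F(z):=D_F(z)\cap(-D_F(z)).$$

A *face* of $F$ is a convex subset $G$ containing the endpoints of every segment of $F$ whose relative interior meets $G$. It satisfies $F\cap\operatorname{aff}G=G$. The smallest face containing $z$ is $F_z:=F\cap(z+L_F(z))$ [4, Proposition 2.4].

Besides the Hahn–Banach and Baire theorems, we use two classical results.

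**(L)** *A compact, absolutely convex, quasipolyhedral set is finite-dimensional.* Indeed, such a set is the unit ball of a dual Banach space by the Dixmier–Ng theorem [17]. Lindenstrauss [15] proved that the unit ball of an infinite-dimensional dual Banach space has a finite-dimensional section which is not a polytope.

**(KS)** *If $Z$ is a Fréchet space, a convex subset of $Z^*$ is weak\* closed whenever its intersection with $U^\circ$ is weak\* closed for every absolutely convex neighbourhood $U$ of $0$.* This is the Krein–Šmulian theorem [18, IV.6.4].

## 2. Quasipolyhedral sets

**Definition 2.1.** Let $\sigma=\{\langle c_j,z\rangle\le d_j,\ j\in J\}$, with $c_j\in X^*$, have solution set $F\ne\emptyset$. Let $J(z)$ be the set of indices active at $z$. The system is *LOP* if
$$D_F(z)=\{v\mid\langle c_j,v\rangle\le0\text{ for all }j\in J(z)\}\quad\text{for all }z\in F.$$
It is *finitely reducible* on a set $P$ if the solutions in $P$ of some finite subsystem are exactly the points of $F\cap P$.

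The first two lemmas hold in every space and are essentially finite-dimensional. The first is due to Klee [13]; for the second, compare [1, 11].

**Lemma 2.2.** *A closed convex set $F$ is quasipolyhedral if and only if $D_F(z)$ is linearly closed for all $z\in F$. In that case $D_F(z)\cap E$ is a polyhedral cone for every finite-dimensional subspace $E$.*

*Proof.* Let $F$ be quasipolyhedral and let $C$ be a cube of $E$ centred at $0$. Then $D_F(z)\cap E$ is generated by the polytope $(F-z)\cap C$, so it is polyhedral.

For the converse, the hypothesis passes to finite-dimensional sections, where linearly closed convex sets are closed. So let $F\subset\mathbb R^n$ have closed cones of feasible directions. We use induction on $n$, the case $n=0$ being trivial.

Put $D:=D_F(z)$. If $v\in D$ and $z+2\lambda v\in F$ with $\lambda>0$, then
$$D_D(v)=D+\mathbb Rv=D_F(z+\lambda v).$$
Hence $D$ and its sections also satisfy the hypothesis. The cone $D$ is the sum of its lineality space and a closed pointed cone. If the latter is not $\{0\}$, it has a compact base which is a section of $D$ of dimension less than $n$, and is therefore a polytope.

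Thus $D$ is generated by finitely many vectors $v_i$, and we may assume $z+v_i\in F$. Their convex hull with $0$ is a neighbourhood of $0$ in $D$, so $F$ coincides with $z+D$ near $z$. Consequently, for a polytope $P$, the extreme points of the compact set $F\cap P$ have no accumulation point, and $F\cap P$ is a polytope. □

**Lemma 2.3.** *A consistent system is LOP if and only if it is finitely reducible on every polytope. Its solution set is then quasipolyhedral.*

*Proof.* Assume finite reducibility. Let $z\in F$ and $\langle c_j,v\rangle\le0$ for $j\in J(z)$. A finite subsystem describes $F\cap[z,z+v]$, and $z+\lambda v$ satisfies it for small $\lambda>0$. Hence $v\in D_F(z)$. The opposite inclusion always holds.

Now let the system be LOP. Each $D_F(z)$ is closed, so $F$ is quasipolyhedral by Lemma 2.2. Given a polytope $P$, take a finite-dimensional affine subspace $E\supset P$ meeting $F$. Translate so that $0\in\operatorname{rint}(F\cap E)$, and put $L:=\operatorname{span}(F\cap E)=D_F(0)\cap E$.

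The restrictions $c_j|_E$, $j\in J(0)$, generate a convex cone with polar $L$. This cone is dense in $L^\perp\subset E^*$, so it equals $L^\perp$ and is generated by finitely many of them. The corresponding inequalities cut out $L$ from $E$.

Take a cube $C$ of $L$, centred at $0$ and containing $P\cap L$. The polytope $Q:=F\cap C$ has non-empty interior in $L$. It is the intersection of $C$ with the half-spaces given by those facets of $Q$ which are not contained in the boundary of $C$. At a relative interior point $z$ of such a facet, $D_F(z)\cap L$ is a half-space of $L$. Hence some $c_j$, $j\in J(z)$, does not vanish on $L$, and its inequality defines that facet. Together with the previous inequalities, these form the required finite subsystem. □

The next two lemmas use completeness. In their proofs, $\|\cdot\|_1\le\|\cdot\|_2\le\cdots$ are seminorms defining the topology. The obstruction to polyhedrality in the first proof is an infinite hidden set in the sense of Banakh and Hetman [2].

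**Lemma 2.4.** *A closed quasipolyhedral subset $F$ of a Fréchet space has no infinite strictly increasing sequence of faces.*

*Proof.* Suppose that $G_0\subsetneq G_1\subsetneq\cdots$ are faces. We may assume $0\in G_0$. Choose $x_n\in G_n\setminus G_{n-1}$ for $n\ge1$. Then
$$w-\mu x_n\notin F\quad\text{for all }w\in\operatorname{span}\{x_1,\dots,x_{n-1}\},\ \mu>0.\tag{1}$$
Otherwise $w/(1+\mu)$, a proper convex combination of $w-\mu x_n$ and $x_n$, would lie in $F\cap\operatorname{aff}G_{n-1}=G_{n-1}$. This would force $x_n\in G_{n-1}$.

In the square $R:=[-1,1]^2$, let $Q:=\{(s,t)\mid s^2\le t\le1\}$, and put
$$\tau_n:=2^{-n},\qquad \xi_n:=\left(\tau_n,\tfrac{15}{16}\tau_n^2\right),\qquad h_n(s,t):=t-2\tau_ns+\tau_n^2.$$
Then $|h_n|\le3$ on $R$, $h_n\ge0$ on $Q$, and $h_n(\xi_n)<0$. For $n\neq m$, the midpoint $(s,t)$ of $\xi_n$ and $\xi_m$ lies in $Q$, because
$$t-s^2=\tfrac14(\tau_n-\tau_m)^2-\tfrac1{32}(\tau_n^2+\tau_m^2)\ge0.$$

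Starting from $V_0:=X$, we choose numbers $\varepsilon_n$ and closed absolutely convex neighbourhoods $V_n$ of $0$. Take $0<\varepsilon_n\le2^{-n}/3$ with $3\varepsilon_nx_n\in2^{-n}V_{n-1}$. By (1),
$$y_n:=\sum_{m\le n}\varepsilon_mh_m(\xi_n)x_m\notin F.$$
Since $F$ is closed, we can take $V_n\subset V_{n-1}\cap\{\|\cdot\|_n\le1\}$ with $(y_n+V_n)\cap F=\emptyset$.

For $\xi\in R$ the series $\Phi(\xi):=\sum_m\varepsilon_mh_m(\xi)x_m$ converges, and its tail after the $n$-th term lies in $V_n$. The map $\Phi$ is affine, and $\Phi(\xi_n)\notin F$ for all $n$. For $\xi\in Q$ the partial sums are convex combinations of $0,x_1,x_2,\dots$, so $\Phi(Q)\subset F$.

Since $F\cap\Phi(R)$ is a polytope, the set $\{\xi\in R\mid\Phi(\xi)\in F\}$ is defined by finitely many linear inequalities. Two of the points $\xi_n$ violate the same inequality, and then so does their midpoint. But that midpoint lies in $Q$, a contradiction. □

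**Lemma 2.5.** *Let $B$ be a non-empty, closed, absolutely convex, quasipolyhedral subset of a Fréchet space. Then $Y:=\operatorname{span}B$ is closed, and $B$ is a neighbourhood of $0$ in $Y$.*

*Proof.* Let $p$ be the gauge of $B$ on $Y$, and suppose that $p$ is not continuous. Then $p$ is discontinuous on every relatively closed subspace of finite codimension in $Y$, since such a subspace has a finite-dimensional topological complement. We can therefore choose inductively $y_k\in Y$ and $\varphi_k\in X^*$ such that
$$\varphi_i(y_k)=0\ \ (i<k),\qquad p(y_k)=1,\qquad\|y_k\|_k\le6^{-k},$$
$$|\varphi_k|\le1\text{ on }B,\qquad\varphi_k(y_k)\ge\tfrac12.$$
Here $\varphi_k$ is obtained by separating $2y_k$ from $B$. The vectors $y_k$ are linearly independent. Put
$$W:=\Big\{\sum_k\alpha_ky_k\ \Big|\ \sup_k3^{-k}|\alpha_k|<\infty\Big\},\qquad K:=\Big\{\sum_k\alpha_ky_k\ \Big|\ |\alpha_k|\le3^k\text{ for all }k\Big\}.$$
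The series converge, $W$ is a linear subspace, and $K$ is compact as a continuous image of a product of compact intervals.

If $x=\sum_k\alpha_ky_k\in B\cap W$, then
$$1\ge|\varphi_i(x)|\ge\tfrac12|\alpha_i|-\sum_{k<i}|\alpha_k|.$$
By induction, $1+\sum_{k\le i}|\alpha_k|\le3^i$. Hence $B\cap W=B\cap K$ is compact. It is also absolutely convex, quasipolyhedral and infinite-dimensional, contradicting (L).

So $U\cap Y\subset B$ for some open neighbourhood $U$ of $0$. Then $U\cap\operatorname{cl}Y\subset\operatorname{cl}B=B$, which gives $\operatorname{cl}Y=Y$. □

Let $F$ be convex with closed affine hull. A *facet* of $F$ is a set $G=F\cap H$, where $H$ is a closed hyperplane of $\operatorname{aff}F$ supporting $F$, and $G$ has non-empty interior in $H$. Let $H^-\supset F$ be the corresponding half-space of $\operatorname{aff}F$. A continuous inequality *defines* $G$ if its solution set in $\operatorname{aff}F$ is $H^-$. Such inequalities exist by the Hahn–Banach theorem. For $w\in\operatorname{rint}G$ we have two elementary facts.

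**(F1)** $F$ coincides with $H^-$ near $w$. Indeed, if $o\in F\setminus H$, then $\operatorname{conv}(G\cup\{o\})$ is a neighbourhood of $w$ in $H^-$.

**(F2)** A continuous inequality valid on $F$, active at $w$ but not on all of $F$, defines $G$. Indeed, it is active on $G$, hence on $H$. In particular, $w$ lies in no other facet.

**Theorem 2.6.** *Let $F$ be a non-empty closed quasipolyhedral subset of a Fréchet space.*

(a) *$\operatorname{aff}F$ is closed and $\operatorname{rint}F\ne\emptyset$.*

(b) *Every point of $F\setminus\operatorname{rint}F$ lies in a facet.*

(c) *Let $o\in\operatorname{rint}F$ and $Y:=\operatorname{aff}F-o$. For each facet $G$, choose an inequality $\langle c_G,x\rangle\le d_G$ defining it. Then*
$$\sigma_F:=\{\langle c_G,x\rangle\le d_G,\ G\text{ a facet};\ \ \langle c,x\rangle\le\langle c,o\rangle,\ c\in Y^\perp\}$$
*is a LOP system with solution set $F$.*

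(d) *Every LOP system with solution set $F$ contains, for each facet, an inequality defining it.*

*Proof.* (a) By Lemma 2.4, the family $\{F_z\mid z\in F\}$ has a maximal element $F_z$. If $y\in F$ and $m:=(y+z)/2$, then $F_m$ contains $y$ and $z$. Hence $F_m=F_z$, and $y\in F_z$. Thus $F-z\subset L_F(z)$, so $B:=(F-z)\cap(z-F)$ spans $\operatorname{aff}F-z$. Now apply Lemma 2.5.

For the other assertions we need an observation. Let $z\in F$, $v\in Y\setminus D_F(z)$ and $e:=o-z$. The set $\{t\mid v+te\in D_F(z)\}$ is closed by Lemma 2.2. It contains all large $t$, is stable under increasing $t$, and omits $0$. So it equals $[\lambda,\infty)$ for some $\lambda>0$. Choose $\varepsilon>0$ with $z+2\varepsilon(v+\lambda e)\in F$, and put
$$m:=z+\varepsilon(v+\lambda e).\tag{2}$$
Every face containing $m$ contains $z$. Moreover, $m\notin\operatorname{rint}F$: otherwise $m-\delta e\in F$ for some $\delta>0$, contradicting the minimality of $\lambda$.

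(b) By (a) and the support theorem, each point of $F\setminus\operatorname{rint}F$ lies in a proper face. By Lemma 2.4 it lies in a maximal proper face $G$. Since $G$ misses $\operatorname{rint}F$, it is contained in a closed supporting hyperplane $H$ of $F$ in $\operatorname{aff}F$, and maximality gives $G=F\cap H$. So $G$ is closed and quasipolyhedral, and (a) provides $z\in\operatorname{rint}G$. It remains to show that $\operatorname{aff}G=H$.

Suppose $z+v\in H\setminus\operatorname{aff}G$. Then $v\notin D_F(z)$. The point $m$ in (2) lies in a proper face. That face contains $z$, hence contains $G$, hence equals $G$. So $m\in H$. This is impossible, since $z,z+v\in H$, $o\notin H$ and $\lambda>0$.

(c) Let $z\in F$ and $v\in Y\setminus D_F(z)$. By (b), the point $m$ in (2) lies in a facet $G$, and then $z\in G$. Therefore
$$\langle c_G,v\rangle=-\lambda\langle c_G,e\rangle>0.$$
Since $Y$ is closed, the inequalities with $c\in Y^\perp$ exclude all directions outside $Y$. Thus the inequalities active at $z$ describe $D_F(z)$.

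If $y\notin F$, let $z$ be the last point of $F$ on $[o,y]$. Then $y-z\notin D_F(z)$, so $y$ violates an inequality active at $z$. Hence $F$ is the solution set of $\sigma_F$.

(d) Let $G$ be a facet and $w\in\operatorname{rint}G$. By (F1), $D_F(w)\ne Y$. So a LOP system has an inequality active at $w$ whose functional does not vanish on $Y$. Apply (F2). □

**Proposition 2.7.** *Let $X$ be a Fréchet space or the weak\* dual of one. Every non-empty closed quasipolyhedral set $F\subset X$ is the solution set of a LOP system.*

*Proof.* The Fréchet case is Theorem 2.6(c). Let $X=Z^*$, with $Z$ Fréchet. We show that $D_F(z)$ is weak\* closed for every $z\in F$. By the bipolar theorem, the system of all weak\* continuous inequalities valid on $F$ is then LOP.

Assume $z=0$, and let $B:=U^\circ$ be as in (KS). Since $B$ is weak\* compact, $X_B:=\operatorname{span}B$ is a Banach space with unit ball $B$, continuously included in $X$. The set $F':=F\cap X_B$ is closed and quasipolyhedral in $X_B$. By Theorem 2.6(c), the cone $D_F(0)\cap X_B=D_{F'}(0)$ is the intersection of $Y':=\operatorname{span}F'$ and the half-spaces
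$$K_G:=\{v\in Y'\mid\langle c_G,v\rangle\le0\},$$
where $G$ runs over the facets of $F'$ containing $0$.

The functionals $c_G$ are only known to be continuous on $X_B$. However, if $K$ is $Y'$ or one of the $K_G$, there are $w\in F'$ and $\varepsilon>0$ such that
$$K\cap\varepsilon B=(F-w)\cap\varepsilon B.$$
For $Y'$, take $w\in\operatorname{rint}F'$. For $K_G$, take $w\in\operatorname{rint}G$ and use (F1). The right-hand side is weak\* closed and $K$ is a cone, so $K\cap B$ is weak\* closed. Hence $D_F(0)\cap B$ is weak\* closed, and (KS) applies. □

The last lemma describes the points that lie in finitely many facets. For unit balls of polyhedral Banach spaces, compare the results on property $(\Delta)$ in [9].

**Lemma 2.8.** *With $F$ and $Y$ as in Theorem 2.6, a point $z\in F$ lies in finitely many facets if and only if $L_F(z)$ has finite codimension in $Y$. In that case $F$ coincides with $z+D_F(z)$ near $z$.*

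*Proof.* Write $D:=D_F(z)$ and $L:=L_F(z)$. By Theorem 2.6(c),
$$L=Y\cap\bigcap_{G\ni z}\ker c_G.$$
So $L$ is closed, and it has finite codimension in $Y$ if finitely many facets contain $z$.

Conversely, let $Y=L\oplus E$ with $\dim E<\infty$. Then $D=L+(D\cap E)$, and $D\cap E$ is polyhedral. A facet $G\ni z$ is determined by the face $D\cap E\cap\ker c_G$ of this polyhedral cone. Hence there are finitely many such facets.

Choose generators $v_1,\dots,v_k$ of $D\cap E$ with $z+v_i\in F$. The set $(F-z)\cap L$ is closed, convex and absorbing in the Fréchet space $L$. By Baire's theorem it contains a neighbourhood $U$ of $0$ in $L$. Then $\frac12U+\frac12\operatorname{conv}\{0,v_1,\dots,v_k\}$ is a neighbourhood of $0$ in $D$ contained in $F-z$. □

## 3. Characterizations of proper quasipolyhedral functions

**Definition 3.1.** Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lsc and convex. After rescaling, every representation of $f$ has the form
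$$\sigma=\{\langle a_t,x\rangle-r\le b_t,\ t\in T_1;\ \ \langle c_t,x\rangle\le d_t,\ t\in T_0\cup T_2\}.$$
Here $T_0$ indexes the inequalities of the second kind that hold with equality on all of $\operatorname{dom}f$, and $T_2$ indexes the others. For $x\in\operatorname{dom}f$, put
$$T_1(x):=\{t\in T_1\mid\langle a_t,x\rangle-b_t=f(x)\},\qquad T_2(x):=\{t\in T_2\mid\langle c_t,x\rangle=d_t\}.$$
For $K\subset\operatorname{dom}f$, put $T_i(K):=\bigcup_{x\in K}T_i(x)$.

The indices in $T_0$ are kept apart because an affine hull of infinite codimension requires infinitely many equations. We say that $f$ is *piecewise affine* on a segment if the segment is a finite union of closed segments on which $f$ is affine. Our boundary condition is

$$\textbf{(H)}\qquad D_{\operatorname{dom}f}(x)\text{ is linearly closed for every }x\in\operatorname{dom}f.$$

Convexity of $f$ gives
$$D_{\operatorname{epi}f}(x,r)=D_{\operatorname{dom}f}(x)\times\mathbb R\quad\text{whenever }r>f(x).\tag{3}$$

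**Theorem 3.2.** *Let $X$ be a Fréchet space or the weak\* dual of one, and let $f$ be a proper lsc convex function on $X$. The following are equivalent.*

(i) *$f$ is quasipolyhedral.*

(ii) *$f$ has a LOP representation.*

(iii) *$f$ has a representation which is finitely reducible on every polytope of $X\times\mathbb R$.*

(iv) *(H) holds, and $f$ has a representation such that, for each segment $S\subset\operatorname{dom}f$, some finite subset of $T_1$ meets $T_1(x)$ for all $x\in S$.*

(v) *(H) holds, and $f$ is piecewise affine on every segment of $\operatorname{dom}f$.*

*Moreover, for every LOP representation and every non-empty polytope $P\subset\operatorname{dom}f$, there is a finite set $T_P\subset T_1$ such that*
$$f(x)=\max_{t\in T_P}\,(\langle a_t,x\rangle-b_t)\quad\text{for all }x\in P.\tag{4}$$

*Proof.* The space $X\times\mathbb R$ is of the same kind as $X$, so Proposition 2.7 gives (i)⇒(ii). By Lemma 2.3, (ii) and (iii) hold for the same representations, and they imply (i).

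(iii)⇒(iv). Condition (H) follows from (i), Lemma 2.2 and (3). Let $P\subset\operatorname{dom}f$ be a non-empty polytope. On $P$, the function $f$ is bounded above by its values at the vertices and below by a continuous affine minorant. So $\alpha<f<\beta$ on $P$ for some reals $\alpha,\beta$.

Take a finite subsystem describing $\operatorname{epi}f$ on $P\times[\alpha,\beta]$, and let $T_P$ be the set of its indices in $T_1$. If $x\in P$ and $\alpha\le r<f(x)$, then $(x,r)$ violates an inequality of the subsystem, whose index must be in $T_P$. Letting $r\uparrow f(x)$ gives (4), and hence (iv).

(iv)⇒(v). On each segment of its domain, $f$ is a maximum of finitely many affine functions.

(v)⇒(i). By Lemma 2.2, (H) and (3), it suffices to show that $\Delta:=D_{\operatorname{epi}f}(x,f(x))$ is linearly closed for $x\in\operatorname{dom}f$. Put $D:=D_{\operatorname{dom}f}(x)$. For $v\in D$, the directional derivative $p(v):=f'(x;v)$ is finite, and $f(x+tv)=f(x)+tp(v)$ for small $t>0$. Hence
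$$\Delta=\{(v,s)\mid v\in D,\ s\ge p(v)\}.$$

We claim that, for $v,w\in D$, there is $\kappa\in\mathbb R$ with
$$p(v+\tau w)\ge p(v)+\tau\kappa\quad\text{for all }\tau>0.\tag{5}$$
Choose $\lambda>0$ such that $f$ is finite and affine on $[x,x+2\lambda v]$, and put $m:=x+\lambda v$. Then $w\in D_{\operatorname{dom}f}(m)$, so $\kappa:=f'(m;w)$ is finite by (v). For small $t>0$, the point $m+\frac{t\tau}2w$ is the midpoint of $x+t(v+\tau w)$ and $x+(2\lambda-t)v$. Therefore
$$f(x)+\lambda p(v)+\tfrac{t\tau}2\kappa\le f\big(m+\tfrac{t\tau}2w\big)\le f(x)+\tfrac t2\,p(v+\tau w)+\big(\lambda-\tfrac t2\big)p(v),$$
which is (5).

Now suppose that $(1-\theta)(v,s)+\theta(w,s')\in\Delta$ for $0<\theta\le1$. Then $w\in D$, and $v\in D$ by (H). By (5) and positive homogeneity,
$$(1-\theta)s+\theta s'\ge(1-\theta)p(v)+\theta\kappa\qquad(0<\theta<1).$$
Letting $\theta\downarrow0$ gives $(v,s)\in\Delta$. □

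The hypotheses of (B) imply (iv), so (B) is a special case of the theorem. Condition (H) cannot be omitted, as the indicator function of a Euclidean disc shows.

On a Fréchet space there is a preferred representation. We denote by $\sigma_f$ the system $\sigma_{\operatorname{epi}f}$ of Theorem 2.6(c), rescaled as in Definition 3.1. Its indices in $T_1$ and $T_2$ correspond to the non-vertical and the vertical facets of $\operatorname{epi}f$, respectively.

**Theorem 3.3.** *Let $f$ be a proper lsc quasipolyhedral function on a Fréchet space $X$, and let $M:=\operatorname{aff}\operatorname{dom}f$.*

(a) *$M$ is closed, $\operatorname{rint}\operatorname{dom}f\neq\emptyset$, and $f|_M$ is continuous on $\operatorname{rint}\operatorname{dom}f$.*

(b) *$\sigma_f$ is a LOP representation. Every LOP representation contains, for each index of $\sigma_f$ in $T_1\cup T_2$, an inequality defining the same half-space of $M\times\mathbb R$. If $X$ is separable, the index set $T_1\cup T_2$ of $\sigma_f$ is countable.*

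(c) *For $\sigma_f$, the sets $C_t:=\{x\in\operatorname{dom}f\mid t\in T_1(x)\}$, $t\in T_1$, are closed and convex and cover $\operatorname{dom}f$. Their interiors in $M$ are non-empty and pairwise disjoint.*

*Proof.* We have $\operatorname{aff}\operatorname{epi}f=M\times\mathbb R$. By Theorem 2.6(a), $M$ is closed and $f$ is bounded above on a non-empty open subset of $M$. This gives (a).

The first two assertions of (b) are Theorem 2.6(c) and (d). By (F1) and (F2), the relative interiors of the facets are disjoint non-empty open subsets of $\operatorname{epi}f\setminus\operatorname{rint}\operatorname{epi}f$. This space is second countable when $X$ is separable.

For (c), the projection onto $M$ is an affine homeomorphism on the hyperplane of a non-vertical facet, and it maps the facet onto the corresponding $C_t$. If the interiors of two of these sets met, their affine functions would agree on $M$, and the facets would coincide. The sets cover $\operatorname{dom}f$ by (4). □

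We turn to the finiteness assertion of (A). A set is *generalized polyhedral* if it is the intersection of a closed affine subspace with finitely many closed half-spaces. We call $f$ *locally polyhedral* if, near each point of $\operatorname{dom}f$, it coincides with a function whose epigraph is generalized polyhedral. Note that the lineality space of a generalized polyhedral cone has finite codimension in the span of the cone.

**Theorem 3.4.** *For a proper lsc convex function $f$ on a Fréchet space, the following are equivalent.*

(i) *$f$ is locally polyhedral.*

(ii) *$f$ is quasipolyhedral, and each point of $\operatorname{epi}f$ lies in finitely many facets.*

(iii) *$f$ has a LOP representation such that, for every non-empty compact $K\subset\operatorname{dom}f$, the set $T_1(K)$ is non-empty and finite and $T_2(K)$ is finite.*

(iv) *$D_{\operatorname{dom}f}(x)$ is generalized polyhedral for all $x\in\operatorname{dom}f$, and $f$ has a representation such that $T_1(S)$ is non-empty and finite for every segment $S\subset\operatorname{dom}f$.*

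*Proof.* (i)⇒(ii). All cones of feasible directions of $\operatorname{epi}f$ are generalized polyhedral. Apply Lemmas 2.2 and 2.8.

(ii)⇒(i) and (iii). We use $\sigma_f$. Fix $x\in\operatorname{dom}f$ and put $z:=(x,f(x))$. The sets $T_1(x)$ and $T_2(x)$ are finite, and $T_1(x)\neq\emptyset$. Define
$$h(y):=\max_{t\in T_1(x)}(\langle a_t,y\rangle-b_t),\qquad C:=\{y\in M\mid\langle c_t,y\rangle\le d_t,\ t\in T_2(x)\}.$$
Let $g$ equal $h$ on $C$ and $+\infty$ elsewhere. Since $\sigma_f$ is LOP, $\operatorname{epi}g=z+D_{\operatorname{epi}f}(z)$. In particular $g\le f$, and by Lemma 2.8 the two epigraphs coincide on a neighbourhood $O$ of $z$.

As $h$ is continuous, $x$ has an open neighbourhood $V$ with $(y,h(y))\in O$ for all $y\in V$. Hence $f\le g$ on $V\cap C$, and so $f=g$ on $V$. This proves (i).

If a facet $G$ of $\operatorname{epi}f$ meets $V\times\mathbb R$, then so does $\operatorname{rint}G$, say at $w$. The point $w$ is not in $\operatorname{rint}\operatorname{epi}f$, so one of the finitely many inequalities indexed by $T_1(x)\cup T_2(x)$ is active at $w$. By (F2) it defines $G$. Thus $T_i(y)\subset T_i(x)$ for $y\in V\cap\operatorname{dom}f$ and $i=1,2$. Compactness gives (iii).

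(iii)⇒(iv). By Theorems 3.2 and 3.3, $M$ is closed. The LOP property at $(x,f(x)+1)$ and (3) give
$$D_{\operatorname{dom}f}(x)=\{v\in M-x\mid\langle c_t,v\rangle\le0,\ t\in T_2(x)\}.$$

(iv)⇒(ii). By Theorem 3.2, $f$ is quasipolyhedral. Fix $x\in\operatorname{dom}f$. The vertical facets meeting $\{x\}\times\mathbb R$ contain $(x,f(x)+1)$, and they are finite in number by (3) and Lemma 2.8.

Let $G$ be a non-vertical facet meeting $\{x\}\times\mathbb R$, necessarily at $(x,f(x))$. Take $(y,f(y))\in\operatorname{rint}G$ and $t\in T_1(y)$. By (F2), the inequality with index $t$ defines $G$, so $t\in T_1(x)$. Different facets give different indices, and $T_1(x)$ is finite. □

**Corollary 3.5.** *Let $X$ be a Fréchet space. Every proper lsc quasipolyhedral function on $X$ satisfies the conditions of Theorem 3.4 if and only if every continuous seminorm on $X$ has a kernel of finite codimension.*

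*Proof.* Assume the condition on seminorms, which passes to $X\times\mathbb R$. Let $F:=\operatorname{epi}f$, and let $o$ and $Y$ be as in Theorem 2.6. There is a continuous seminorm $q$ with $o+\{v\in Y\mid q(v)<1\}\subset F$. Put $N:=Y\cap\ker q$. Since $F$ is closed and convex and contains $o+N$, we have $F+N=F$. Hence $N\subset L_F(z)$ for all $z\in F$, and Lemma 2.8 gives condition (ii).

Conversely, let $q$ be a continuous seminorm whose kernel has infinite codimension. Choose linearly independent $\varphi_k\in X^*$ with $|\varphi_k|\le q$, and consider the continuous seminorm
$$f:=\sup_{k\ge1}|\varphi_k|/k.$$
Let $E$ be a finite-dimensional subspace. On a complement of $E\cap\ker f$ in $E$ we have $q\le\gamma f$ for some $\gamma$. So the terms with $k>2\gamma$ can be omitted on $E$, and $f$ is quasipolyhedral. But $L_{\operatorname{epi}f}(0,0)=\ker f\times\{0\}$ has infinite codimension, so (ii) fails. □

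The condition holds in $\mathbb R^n$ and in $\mathbb R^{\mathbb N}$, and in no infinite-dimensional Banach space. In $\mathbb R^n$ the set $T_0$ can be taken finite, so we recover (A), with compact sets in place of polytopes. When the condition fails, the function just constructed has no representation with the finiteness property of (A). This is why Theorem 3.2 uses finite reducibility.

The next result shows how far the family of polytopes in (B) can be reduced.

**Proposition 3.6.** *Let $\mathcal S$ be a family of polytopes in $\mathbb R^n$, $n\ge2$. The following are equivalent.*

(a) *A convex function $f:\mathbb R^n\to\mathbb R$ is quasipolyhedral whenever it has a representation with $T_1(x)\ne\emptyset$ for all $x$ and $T_1(P)$ finite for all $P\in\mathcal S$.*

(b) *For all $x$ and all $v\ne0$, some member of $\mathcal S$ contains $[x,x+\varepsilon v]$ for some $\varepsilon>0$.*

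*Proof.* Under (b), a function as in (a) is piecewise affine on every segment, by compactness. So Theorem 3.2 applies.

Suppose that (b) fails. We may assume that it fails for $x=0$ and $v=e_1$. For $(s,y)\in\mathbb R\times\mathbb R^{n-1}$, put
$$\ell_k(s):=\frac{2s}k-\frac1{k^2}=s^2-\Big(s-\frac1k\Big)^2,\qquad f(s,y):=\max\Big\{\|y\|_1,\ \sup_{k\ge1}\ell_k(s)\Big\}.$$
Represent $f$ by the $\ell_k$ and the linear pieces of $\|y\|_1$. Some index is active at every point. The function is not quasipolyhedral, since it has infinitely many pieces on $[0,e_1]$.

If $\ell_k$ is active at $(s_k,y_k)$ and $k\ge2$, then $0<s_k\le1/(k-1)$ and $\|y_k\|_1\le s_k^2$. So, if infinitely many $\ell_k$ are active on a polytope $P$, then $0\in P$ and $e_1$ belongs to the closed cone $D_P(0)$. Hence $P\notin\mathcal S$, and (a) fails. □

Finally, some assumption on the space is needed in Theorem 3.2. The following example uses a classical colouring of pairs of countable ordinals.

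**Example 3.7.** Let $X$ have the algebraic basis $\{e_*\}\cup\{e_\alpha\mid\alpha<\omega_1\}$. For each $\beta<\omega_1$, choose an injection $\alpha\mapsto k_{\alpha\beta}$ of $\{\alpha\mid\alpha<\beta\}$ into the positive integers. Put
$$u_{\alpha\beta}:=\frac{e_\alpha+e_\beta}{k_{\alpha\beta}^2}+\frac{e_*}{k_{\alpha\beta}},\qquad F:=\operatorname{conv}\big(\{0\}\cup\{u_{\alpha\beta}\mid\alpha<\beta\}\big).$$
For finite $S\subset\omega_1$, let $F^S$ be the polytope defined in the same way with $\alpha,\beta\in S$.

Let $x$ be supported in $S\cup\{*\}$, and let $y=\sum\lambda_{\alpha\beta}u_{\alpha\beta}\in F$, with $\lambda_{\alpha\beta}\ge0$ of sum at most $1$. Write $y''$ for the part of this sum over the pairs not contained in $S$, and $\eta$ for the sum of $\lambda_{\alpha\beta}k_{\alpha\beta}^{-2}$ over those pairs. Then $y-y''\in F^S$ and $\eta\le\|y-x\|_1$. The Cauchy–Schwarz inequality gives $\|y''\|_1\le2\eta+\sqrt\eta$. Hence
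$$\operatorname{dist}(x,F^S)\le3\|y-x\|_1+\|y-x\|_1^{1/2}.$$
So the $\ell_1$-closure of $F$ meets the coordinate subspace of $S\cup\{*\}$ exactly in $F^S$. Thus $F$ is $\ell_1$-closed and quasipolyhedral.

Clearly $e_*\notin D_F(0)$. Let $c$ be any linear functional with $c\le0$ on $F$. For some $m$, the set $A:=\{\alpha\mid|c(e_\alpha)|\le m\}$ is uncountable. Take $\beta\in A$ with infinitely many predecessors $\alpha\in A$. For these, $c(e_*)\le2m/k_{\alpha\beta}$, and therefore $c(e_*)\le0$.

Consequently the indicator function of $F$ is lsc and quasipolyhedral, but no representation of it satisfies the LOP condition at $(0,1)$. This holds for the $\ell_1$-norm, which is metrizable, and for the finest locally convex topology, which is complete.

In particular, give the space $\mathbb R^{(T)}$ of generalized finite sequences its finest locally convex topology. Then Theorem 3.2 holds in $\mathbb R^{(T)}$ exactly when $T$ is countable. For countable $T$, its closed convex sets and continuous functionals are those of the weak\* dual of the Fréchet space $\mathbb R^T$.

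## 4. Subdifferentials and conjugates

In $\mathbb R^n$, a proper quasipolyhedral function is subdifferentiable on its whole domain [5, Proposition 4.1]. This remains true in our setting.

**Proposition 4.1.** *Let $X$ be a Fréchet space or the weak\* dual of one, and let $f$ be a proper lsc quasipolyhedral function on $X$. For every LOP representation and every $x\in\operatorname{dom}f$,*
$$\emptyset\ne\partial f(x)=\operatorname{cl}\big(\operatorname{conv}\{a_t\mid t\in T_1(x)\}+\operatorname{cone}\{c_t\mid t\in T_0\cup T_2(x)\}\big),$$
*with closure in $\sigma(X^*,X)$. Moreover, $f'(x;v)=\max_{t\in T_1(x)}\langle a_t,v\rangle$ for all $v\in D_{\operatorname{dom}f}(x)$.*

*Proof.* Let $W$ be the set inside the closure. It is contained in $\partial f(x)$, and it is non-empty by (4).

If $v\in D_{\operatorname{dom}f}(x)$, then (4) shows that a single index $t\in T_1$ is active on $[x,x+\varepsilon v]$ for some $\varepsilon>0$. So $t\in T_1(x)$ and $f'(x;v)=\langle a_t,v\rangle$. If $v\notin D_{\operatorname{dom}f}(x)$, the LOP property and (3) give $t\in T_0\cup T_2(x)$ with $\langle c_t,v\rangle>0$.

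Hence the support function of $W$ is $f'(x;\cdot)$, which majorizes that of $\partial f(x)$. Since $\partial f(x)$ is closed and convex, it equals $\operatorname{cl}W$. □

The conjugate of a co-finite quasipolyhedral function on $\mathbb R^n$ is quasipolyhedral [5, Proposition 4.4]. In Banach spaces, Theorem 2.6 and (L) show that $f$ and $f^*$ can both be quasipolyhedral only when $f$ is essentially a function of finitely many variables.

**Proposition 4.2.** *Let $f$ be a proper lsc convex function on a Banach space $X$, and let $Y$ be the subspace parallel to $\operatorname{aff}\operatorname{dom}f$. If $f$ and $f^*$ are quasipolyhedral, then there are $a\in X^*$ and a closed subspace $N$ of finite codimension in $Y$ such that*
$$f(x+v)=f(x)+\langle a,v\rangle\quad\text{for all }x\in\operatorname{dom}f,\ v\in N.$$

*Proof.* By Theorem 3.3, $Y$ is closed. After a translation, we may assume that $\operatorname{dom}f\subset Y$ and that $g:=f|_Y$ is bounded above near $0$. We have $f^*(u)=g^*(u|_Y)$, and every polytope of $Y^*$ is the image of a polytope of $X^*$ under restriction. Hence $g^*$ is quasipolyhedral.

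Fix a real $\gamma>\inf g^*$. The set $K:=\{g^*\le\gamma\}$ is quasipolyhedral and weak\* closed. It is bounded because $g$ is bounded above near $0$, so it is weak\* compact. Theorem 2.6(a), applied in the norm topology, gives $u_0\in\operatorname{rint}K$. By (L), the set $(K-u_0)\cap(u_0-K)$ is finite-dimensional. Hence so is its span $W=\operatorname{aff}K-u_0$.

Every segment of $\operatorname{dom}g^*$ starting at a point where $g^*<\gamma$ has an initial part in $K$. Therefore $\operatorname{dom}g^*\subset u_0+W$. Since $g=g^{**}$, the conclusion holds with $N$ the annihilator of $W$ in $Y$ and $a$ any continuous extension of $u_0$. □
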